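# Confounding-Robust Fitted-Q-Iteration with Lagged States: The Order Gap Sets the Sensitivity Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity analysis for offline reinforcement learning reduces to a robust Markov decision process when the observed data are Markov and faithful to their causal graph. When they are not Markov, a proposed remedy is to append lags to the state and keep the sensitivity parameter $\Lambda$. We determine when this is correct and what should replace it otherwise. The answer depends on two observable integers: the number of lags $p$ needed to predict the action, and the number $q$ needed to predict the $d$-dimensional state. If $p>q$, confounding causes no bias. If $p=q$, the usual ambiguity set is valid. If $p<q$, it can fail, and the smallest uniform bound on the ratio of true to observed transition probabilities is exactly $\Lambda^{2\min\{d,\,q-p+1\}-1}$. For generic observed laws with two actions, the identified set is a union of $q-p+1$ rectangular sets, each handled by the existing robust recursion with a lagged propensity. Persistent Markov confounders make $q$ infinite. For these we find the smallest valid parameter for every number of lags, and show that it does not converge to $\Lambda$.

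**Key words:** offline reinforcement learning, sensitivity analysis, Markov order, faithfulness

## 1. Introduction

Treatment and pricing policies are often learned from logs whose authors acted on information that was never recorded. Sensitivity analysis asks how wrong the resulting conclusions can be if that information shifts the odds of each action by at most a factor $\Lambda$. Bruns-Smith and Zhou (2023) give a tractable answer. If the observed process is Markov and faithful, the true transition kernel lies in an explicit rectangular set around the observed one. Robust fitted-Q-iteration (FQI) then bounds the value of any policy.

Real logs are seldom Markov. Those authors therefore propose to add lags to the state until a conditional independence test accepts, and then to run the same algorithm. They suggest that one lag handles a Markov confounder, and their sepsis study uses two. However, faithfulness of the original process does not make the process of overlapping windows faithful to a first-order graph, so their theorem does not automatically apply. We ask: **once the lags pass the test, how much confounding bias can remain?**

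Two examples show that it can be either more or less than the algorithm allows for.

**Example 1 (A delayed effect).** A fair hidden coin $U\in\{0,1\}$ sets $P(A_0=1\mid U)$ to $1/3$ or $2/3$, so $\Lambda=2$. The states $S_0,S_1$ are noise. The action $A_1$ equals 1 with probability $0.9$, independently of everything else. The reward is $S_2=U$. One lag makes the data Markov, and every policy has value $1/2$. Yet the robust lower bound for always treating is $19/30$. The algorithm sizes its correction to $S_2$ by the propensity of $A_1$, while the bias comes from $A_0$.

**Example 2 (A protocol with a long memory).** A dosing rule consults an old measurement that has no further value for predicting later states. If the dose were confounded with a later state, conditioning on the dose would make the old measurement informative about the confounder, and hence about that state. Under faithfulness there is therefore no such confounding.

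These suggest comparing the number of lags $q$ needed for the transitions with the number $p$ needed for the *actions*. Our main result is that the gap between them settles the question.

| Observed orders | What they certify |
|---|---|
| $p>q$ | No bias: ordinary FQI has the correct target. |
| $p=q$ | The ambiguity set of Bruns-Smith and Zhou is valid. |
| $p<q$ | That set can fail. The least valid uniform parameter is $\Lambda^{2\min\{d,q-p+1\}-1}$. |

For instance, with $q=2$ and at least three state coordinates, the exponent is $5$, $3$, $1$ or $0$ according as $p$ is $0$, $1$, $2$ or larger.

Section 2 characterizes the confounders compatible with finite orders. Section 3 derives the bounds and the corrected method. Section 4 shows that the exponent is optimal and gives the exact identified set for generic data. Section 5 treats persistent confounders. Full proofs are in the appendices.

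### 1.1. Related Work

*Sequential sensitivity analysis.* Kallus and Zhou (2020) and Bruns-Smith (2021) assume confounders that are drawn afresh in each period. Alvarez and Ferrando (2026) obtain sharp bounds without a sensitivity parameter, but exclude confounding between $A_t$ and $S_{t+\ell}$ for $\ell\ge2$. Xu et al. (2023) use lagged states under an assumption of high-order memorylessness. At the other extreme, Tan (2025) allows arbitrary longitudinal confounding and optimizes over functions of the whole history. Kausik et al. (2024) show that confounders with memory can make fitted-Q-evaluation err linearly in the horizon. In Sections 2–4 we make no assumption on how long a confounder acts. We deduce this from the observed law. To our knowledge, the role of the order gap and the sharp constants below are new.

*Graphical models for time series.* We use the district factorization of Tian and Pearl (2002) and the Markov blankets of Richardson (2003). Gerhardus (2024) and Jahn et al. (2025) study what repeating graphs imply for discovery and identification. Mastakouri et al. (2021) note that a latent series with memory obstructs d-separation, which is the content of Proposition 1(c). The single-period reasoning in Example 2 is that of visible edges (Zhang 2008) and of Entner et al. (2013). These works do not bound the size of the remaining bias.

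*Filter stability.* Section 5 uses the contraction theorem of Birkhoff (1957), as refined by Cohen and Fausti (2023). Applying such contractions to filters is due to Atar and Zeitouni (1997), and Le Gland and Oudjane (2004) treat perturbed filters. We compare an observational filter with an interventional one and show that the resulting constant cannot be improved.

## 2. Problem Setup and Characterization

### 2.1. Problem Setup with Unobserved Series

At each date $t=0,1,\dots$ we observe a state $S_t=(S_t^1,\dots,S_t^d)$ and an action $A_t$. Each observed variable takes finitely many values, and at least two. There are also finitely many latent series with values in standard Borel spaces. All these variables are the nodes of a directed acyclic graph $G$. Each node has a *mechanism*, its conditional law given its parents, which may vary with $t$. We write $f_N$ for the mechanism of an observed node $N$, and $\sigma$ for the shift by one date.

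Let $H_t=(S_0,A_0,\dots,S_t)$. The observed law $P_{\rm obs}$ has propensities $\pi^b_t(a\mid h)$ and transitions $P^{\rm obs}_t(s'\mid h,a)$. A policy $\pi$ replaces the mechanism of each $A_t$ by $\pi_t(a\mid H_t)$. The resulting transition law $P^m_t(s'\mid h,a)$ does not depend on $\pi$ (Appendix A). It is the object we want to bound.

**Assumption 1 (Repeating graph and positivity).** No edge points backward in time, and edges out of $A_t$ point to later dates. There is an edge $N\to N'$ if and only if there is an edge $\sigma N\to\sigma N'$. Every finite observed history has positive probability.

**Assumption 2 (Faithfulness).** Every conditional independence among finitely many observed variables under $P_{\rm obs}$ is a d-separation in $G$.

**Assumption 3 (Marginal sensitivity model, Tan 2006).** Fix $\Lambda>1$. For all $t,h,a$ and all values of the latent parents of $A_t$, the odds of $f_{A_t}(a\mid\cdot)$ and of $\pi_t^b(a\mid h)$ differ by at most a factor $\Lambda$. Equivalently,
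$$\alpha_t\le \pi_t^b/f_{A_t}\le\beta_t,\qquad \alpha_t=\pi_t^b+\Lambda^{-1}(1-\pi_t^b),\quad \beta_t=\pi_t^b+\Lambda(1-\pi_t^b).\tag{1}$$

Here $\alpha_t,\beta_t$ are functions of $(H_t,A_t)$, and $\Lambda^{-1}\le\alpha_t<1<\beta_t\le\Lambda$.

### 2.2. The Two Orders and the Marginal MDP

The state with $k$ lags is $X^k_t=(S_{t-k},A_{t-k},\dots,A_{t-1},S_t)$. For $t\le k$ it is the whole history.

**Definition 1 (Orders).** The *policy order* $p$ is the least $k\ge0$ such that every $\pi^b_t(a\mid h)$ depends on $h$ only through $X_t^k$. The *transition order* $q$ is defined in the same way from $P_t^{\rm obs}(s'\mid h,a)$. An order is infinite if no such $k$ exists.

The observed Markov assumption of Bruns-Smith and Zhou is $p=q=0$.

For an observed node $N$, let $L(N)$ be the set of latent nodes that have a directed path to $N$ passing only through latent nodes. Call $N,N'$ *linked* if $L(N)\cap L(N')\neq\emptyset$. The connected components under links are the *districts*. Let $\mathcal D_j$ be the district of $A_j$. We say that coordinate $i$ has *delay* $\ell\ge1$ if $S^i_{j+\ell}\in\mathcal D_j$ for some $j$.

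**Proposition 1 (Structure under finite orders).** *Let Assumptions 1 and 2 hold, with $q<\infty$.*

*(a) $P_t^m(s'\mid h,a)$ depends on $h$ only through $X_t^q$.*

*(b) If $p\le q$, every district is finite and contains at most one node from each series. Each coordinate has at most one delay, and every delay is at most $q-p+1$.*

*(c) A latent series with edges $U_t\to U_{t+1}$ has no state coordinate as a child.*

By (a), lags do restore a marginal MDP. By (c), they never do so by absorbing a persistent confounder. What they admit instead, by (b), is a confounder that reaches different coordinates after different delays.

## 3. Method

### 3.1. Bias Characterization by the Order Gap

**Theorem 1 (Order-gap bound).** *Let Assumptions 1–3 hold with $q<\infty$, and put $\rho_t=P_t^m/P_t^{\rm obs}$. For all $t,h,a,s'$:*

*(a) If $p>q$, including $p=\infty$, then $\rho_t=1$. This does not require Assumption 3.*

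*(b) If $p=q$, then $\alpha_t\le\rho_t\le\beta_t$.*

*(c) If $p\le q$ and $\nu=\min\{d,\,q-p+1\}$, then $\Lambda^{-(2\nu-1)}\le\rho_t\le\Lambda^{2\nu-1}$.*

*Proof sketch.* Each action carries a weight that starts at 1 and stays between its bounds $\alpha$ and $\beta$. The weight moves only when a node of that action's district is revealed. At most $\nu$ weights can move in one transition. The one with the shortest delay moves from 1, by a factor of at most $\Lambda$. Each of the others can cross its whole interval, a factor of at most $\Lambda^2$.

### 3.2. From the Orders to a Robust $Q$ Function

Fix a number of lags $k$, a horizon $T$, rewards $r_t(X_t^k,A_t,S_{t+1})$ and a policy $\pi_t(a\mid X_t^k)$. Let $V^\pi$ be its true expected total reward. Write $P_t^{{\rm obs},k}(\cdot\mid x,a)$ for the observed law of $S_{t+1}$ given $X_t^k=x$ and $A_t=a$.

Given bounds $\underline w\le1\le\overline w$, which may depend on $(t,x,a)$, set $\bar V_T=0$ and $Y=r_t+\bar V_{t+1}(X^k_{t+1})$. Define
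$$\bar Q_t(x,a)=\min\Big\{\mathbb E_{\bar P}Y:\ \underline w\le \frac{\bar P(\cdot)}{P_t^{{\rm obs},k}(\cdot\mid x,a)}\le\overline w\Big\},\qquad \bar V_t(x)=\sum_a\pi_t(a\mid x)\bar Q_t(x,a),\tag{2}$$
where $\bar P$ ranges over probability vectors. The reported bound is $\bar V^\pi=\mathbb E\bar V_0(S_0)$. For policy optimization, maximize over $a$ instead of averaging.

When $\underline w<1<\overline w$, the minimum has the known expected-shortfall form (Dorn et al. 2021)
$$\underline w\,\mathbb E[Y\mid x,a]+(1-\underline w)\max_z\big\{z-\theta^{-1}\mathbb E[(z-Y)_+\mid x,a]\big\},\qquad\theta=\frac{1-\underline w}{\overline w-\underline w},$$
with expectations under $P_{\rm obs}$. The regressions of Bruns-Smith and Zhou therefore apply with only a change of weight and quantile level.

**Lemma 1 (Kernels and values).** *If $P_t^m(\cdot\mid h,a)$ is feasible in (2) at every history, then $\bar V^\pi\le V^\pi$. Conversely, suppose that under $\pi$ some $(t,x,a)$ has positive probability and the conditional law of $S_{t+1}$ given $(x,a)$ is infeasible. Then $\bar V^\pi>V^\pi$ for some rewards.*

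**Definition 2 (Valid parameter).** A number $\Gamma\ge1$ is *valid with $k$ lags* for a class of models if $(\underline w,\overline w)=(1/\Gamma,\Gamma)$ gives $\bar V^\pi\le V^\pi$ for every model in the class and all horizons, rewards and policies as above.

### 3.3. Meta-algorithm: Connecting the Orders to Data

Theorem 1 needs only an upper bound $\bar q\ge q$ and a lower bound $\underline p\le p$. Tests for $\bar q$ must include lagged actions as well as lagged states. A lower bound on $p$ comes from finding that an old variable helps to predict the action. Then, with $\bar q$ lags:

- If $\underline p>\bar q$, run ordinary FQI.
- If $\underline p=\bar q$, run the robust FQI of Bruns-Smith and Zhou unchanged.
- If $\underline p<\bar q$, run (2) with $\Gamma=\Lambda^{2\min\{d,\,\bar q-\underline p+1\}-1}$, or use Theorem 3 when it applies.

## 4. Analysis and Guarantees

### 4.1. Optimality of the Exponent

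**Theorem 2 (Least valid parameter).** *Fix $d\ge1$ and $0\le p\le q\le k<\infty$. Consider the models that satisfy Assumptions 1–3 with $d$ coordinates and orders $p,q$. For this class, $\Gamma$ is valid with $k$ lags if and only if $\Gamma\ge\Lambda^{2\nu-1}$.*

The counterexamples have two actions, ternary coordinates and one latent series. They are faithful even when the latent variables are included. Note that lags beyond $q$ do not help.

### 4.2. The Identified Set for Generic Data

Theorem 2 is a worst case over observed laws. For almost every law of given orders we can describe the ambiguity exactly.

Let $G_{p,q}$ be the following graph without latent nodes. The parents of $A_t$ are $X_t^p$. The parents of $S_{t+1}^i$ are $X_t^q$, $A_t$ and the earlier coordinates of $S_{t+1}$. The parents of $S_0^i$ are the earlier coordinates of $S_0$. Call a positive law *saturated* if it factorizes according to $G_{p,q}$ and is faithful to it. Almost every choice of conditional probability tables for $G_{p,q}$ gives a saturated law (Lemma 4).

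For $1\le\ell\le q-p+1$, let $\mathcal P^\ell$ be the set of kernel sequences $\bar P_t(s'\mid X_t^q,a)$ such that
$$\alpha_{t+1-\ell}\le \bar P_t/P_t^{\rm obs}\le\beta_{t+1-\ell}\quad\text{for all }t,$$
where $\alpha_j=\beta_j=1$ for $j<0$. These bounds are functions of $(X_t^q,A_t)$, because $t+1-\ell-p\ge t-q$. The set $\mathcal P^1$ is the one used by Bruns-Smith and Zhou.

**Theorem 3 (Exact identified set).** *Let $P_{\rm obs}$ be saturated with $p\le q<\infty$. Every model that satisfies Assumptions 1–3 and has this observed law obeys*
$$P^m\in\mathcal P^1\cup\dots\cup\mathcal P^{q-p+1}.$$
*With two actions, every element of this union is the kernel of such a model.*

Each $\mathcal P^\ell$ is rectangular, so (2) computes its worst-case value (Iyengar 2005). With two actions, the sharp lower bound on $V^\pi$ is thus the smallest of $q-p+1$ robust evaluations. They differ only in how far the propensity is lagged. In Example 1, taking $\ell=2$ returns the true value $1/2$.

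**Corollary 1 (Generic failure of the unmodified bound).** *For every saturated two-action law with $p<q$, there are a compatible model, a policy and rewards for which the lower bound computed from $\mathcal P^1$ exceeds the true value.*

### 4.3. Dependence on the Horizon

Delays let the biases of several actions land on one transition. They do not add to the number of confounded actions, and so one bound on whole trajectories holds for all finite orders.

**Proposition 2.** *Let Assumptions 1–3 hold with $q<\infty$. For every policy, the laws of $H_T$ generated by $P^m$ and by $P^{\rm obs}$ are within total variation distance $\tfrac12\sqrt T\log\Lambda$.*

The argument parallels composition in differential privacy (Dwork et al. 2010), with interleaved mechanisms as in Vadhan and Wang (2021).

## 5. Extension: Persistent Confounders

Under faithfulness, a Markov confounder that affects the state forces $q=\infty$. Distant lags may still add very little predictive power, because filters forget. One might therefore hope that $\Lambda$ becomes valid as $k$ grows. We compute exactly what the lags achieve.

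Consider the full-information MDP of Bruns-Smith and Zhou with a finite latent space of any size. Its initial law, its kernels $P_t(s',u'\mid s,u,a)$ and its behavior policy $f_t(a\mid s,u)$ are positive. Faithfulness is not needed in this section.

**Assumption 4 (Bounded persistence).** For some $\kappa\ge1$ and all $t,s,a,s'$, the matrix $M(u,u')=P_t(s',u'\mid s,u,a)$ satisfies
$$M(u,u')M(v,v')\le\kappa\, M(u,v')M(v,u')\quad\text{for all }u,v,u',v'.$$

Thus $\kappa$ bounds the odds ratio between $U_t$ and $U_{t+1}$ given the observed transition. Define
$$\varphi(y)=\frac{1+\sqrt\kappa\,y}{\sqrt\kappa+y},\qquad \gamma_1=\sqrt\kappa,\qquad\gamma_{k+1}=\varphi(\Lambda\gamma_k),\qquad\Gamma_k=\Lambda\gamma_k^2 .$$

**Theorem 4 (The value of each lag).** *Let $k\ge1$. For the full-information MDPs satisfying Assumptions 3 and 4, $\Gamma$ is valid with $k$ lags if and only if $\Gamma\ge\Gamma_k$. The sequence is nonincreasing, starts at $\Gamma_1=\kappa\Lambda$, and converges to*
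$$\Gamma_\infty=\frac{\Big(\sqrt\kappa(\Lambda-1)+\sqrt{\kappa(\Lambda-1)^2+4\Lambda}\Big)^2}{4\Lambda}\ \le\ \Lambda^{\sqrt\kappa}.$$
*If $\kappa>1$, then $\Gamma_\infty>\Lambda$. As $\Lambda\downarrow1$, $\log\Gamma_\infty/\log\Lambda\to\sqrt\kappa$.*

These constants do not depend on the horizon. For scale, an autonomous binary confounder that keeps its value with probability $2/3$ has $\kappa=4$. With $\kappa=4$ and $\Lambda=2$, the least valid parameters for one, two and three lags are $8$, $4.5$ and $3.92$. Their limit is $2+\sqrt3\approx3.73$.

## 6. Conclusion

Lags can restore a marginal MDP without restoring its ambiguity set. The missing information is the memory of the behavior policy, which can be studied with the same data and tests as the memory of the transitions. The two orders determine whether the usual sensitivity analysis is unnecessary, correct or too optimistic.

Our results are population statements for finite observed alphabets. Those in Sections 2–4 rely on faithfulness, so tests of the orders do not yield uniform finite-sample guarantees without further assumptions (Robins et al. 2003). The constants in Theorems 2 and 4 are approached on rare transitions and may be conservative for a particular dataset. We have not determined the identified set for every unsaturated law.

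## Appendix A: Graphical Preliminaries

Order the observed nodes by date, and within a date as $S^1,\dots,S^d,A$. Renumber the coordinates so that ancestors come first. By Assumption 1, one numbering works for all dates. A *prefix* is a finite initial segment of this order.

For a finite set $B$ of observed nodes, let $L(B)=\bigcup_{N\in B}L(N)$. Let $B^+$ consist of $B$ and the observed parents of $B\cup L(B)$, and let $B^\circ$ be the set of state nodes in $B$.

Fix the values of the observed nodes. Substituting them into the latent mechanisms gives a Bayesian network on the latent nodes. With $\mathbb E_{\rm lat}$ denoting its expectation, put
$$F_B=\mathbb E_{\rm lat}\prod_{N\in B}f_N .$$
These are the factors of Tian and Pearl (2002). They have three properties.

1. $F_B$ depends only on the values of $B^+$.
2. If $B,B'$ are disjoint with no link between them, then $F_{B\cup B'}=F_BF_{B'}$. Indeed, $L(B)$ and $L(B')$ are disjoint ancestral sets of the latent network, and hence independent.
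3. A prefix $\Pi$ has probability $F_\Pi$ under $P_{\rm obs}$, and probability $F_{\Pi^\circ}\prod_{A_t\in\Pi}\pi_t$ under a policy. This holds because $\Pi\cup L(\Pi)$ is ancestral in $G$. Also $F_{\Pi^\circ}\ge F_\Pi>0$.

Let $\Pi$ be the prefix ending at $N$, and let $D(N)$ be the component of $N$ under links within $\Pi$. For a state node, let $D'(N)\subseteq D(N)$ be its component within $\Pi^\circ$. Properties 2 and 3 give
$$P_{\rm obs}(N\mid\text{predecessors})=\frac{F_{D(N)}}{F_{D(N)\setminus N}},\qquad P^m(N\mid\text{predecessors})=\frac{F_{D'(N)}}{F_{D'(N)\setminus N}}.\tag{3}$$
In particular, $P^m$ does not depend on the policy.

**Lemma 2 (Markov blanket).** *Under Assumptions 1 and 2, the predecessors on which $P_{\rm obs}(N\mid\text{predecessors})$ depends are exactly those in $D(N)^+$.*

*Proof.* By (3), it depends on no others. Take $Z\in D(N)^+\setminus\{N\}$ and condition on all predecessors of $N$ except $Z$. By faithfulness, it suffices to show that $Z$ and $N$ are d-connected. For this it is enough to find a walk whose colliders are all conditioned on and whose non-colliders are not (Shachter 1998).

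If $Z\in D(N)$, take a shortest chain of links from $N$ to $Z$ within $D(N)$. Replace each link by a walk of the form $\leftarrow\cdots\leftarrow U\to\cdots\to$ with latent interior. The observed interior nodes are then conditioned colliders, and the latent nodes are non-colliders.

If $Z\notin D(N)$, there is a directed path with latent interior from $Z$ to some $N'\in D(N)$. Join it to the walk from $N$ to $N'$. Unless $N'=N$, the node $N'$ is one more conditioned collider. ∎

Define the *reach* $m(N)$ as the date of $N$ minus the earliest date in $D(N)^+$. The shift preserves edges, links and the order, so $\sigma(D(N)^+)\subseteq D(\sigma N)^+$. Hence $m(\sigma^nN)$ is nondecreasing in $n$. Its limit $m_\infty(N)$ depends only on the series of $N$. Lemma 2 and positivity give
$$p=m_\infty(A),\qquad q=\max\{0,\ \max_i m_\infty(S^i)-1\}.\tag{4}$$

**Lemma 3 (Reach inequality).** *Let $C$ be a finite set of observed nodes that is connected under links, with last node $N'$. Then for every $N\in C$,*
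$$\operatorname{date}(N')-\operatorname{date}(N)+m_\infty(N)\le m_\infty(N').$$

*Proof.* The set $\sigma^nC$ is connected and ends at $\sigma^nN'$. So $\sigma^nN\in D(\sigma^nN')$, and therefore $D(\sigma^nN)^+\subseteq D(\sigma^nN')^+$. Compare earliest dates and let $n\to\infty$. ∎

**Lemma 4 (Generic faithfulness).** *Suppose all nodes of $G$ take finitely many values, and at least two. If their conditional probability tables are drawn independently from distributions with densities, the joint law is almost surely positive and faithful to $G$.*

*Proof.* For a finite graph, the unfaithful tables form a Lebesgue null set (Meek 1995). Every statement about finitely many nodes is decided in the ancestral subgraph up to some date. Take the union of these countably many null sets. ∎

## Appendix B: Proofs for Sections 2 and 3

### B.1. Proof of Proposition 1

(a) Let $N$ be a coordinate of $S_{t+1}$. By (3), its conditional law under a policy depends only on $D'(N)^+\subseteq D(N)^+$. By (4), these nodes are dated $t-q$ or later. Multiply over the coordinates.

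(b) Every series has $m_\infty\le q+1$. By Lemma 3, two nodes of one district have dates at most $q+1$ apart. So districts are finite.

Suppose a district $\mathcal D$ contains both $N$ and $\sigma^nN$ with $n\ge1$. Then $\sigma^n\mathcal D$ is connected and meets $\mathcal D$, so $\sigma^n\mathcal D\subseteq\mathcal D$. This is impossible for a finite set.

Since $\sigma\mathcal D_j\subseteq\mathcal D_{j+1}$, a delay that occurs at some $j$ occurs at all later $j$. Two delays for one coordinate would therefore put two nodes of its series in one district.

Finally, let $S^i_{j+\ell}\in\mathcal D_j$ with $\ell\ge1$. The only action in $\mathcal D_j$ is $A_j$, so its last node is a state node, dated at least $j+\ell$. Lemma 3 with $N=A_j$ gives $\ell+p\le q+1$.

(c) If $U_t\to N$ for a state node $N$, then $U_t\in L(\sigma^nN)$ for every $n$. Thus $N\in D(\sigma^nN)$ and $m_\infty(N)=\infty$, contradicting (4). ∎

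### B.2. Proof of Theorem 1

(a) Suppose $D(N)$ contains an action for some state node $N$. That action has a strictly earlier date, so Lemma 3 gives $1+p\le q+1$. When $p>q$ this is impossible. Hence $D'(N)=D(N)$, and the two expressions in (3) agree.

(b, c) Let $p\le q$. For a prefix $\Pi$ containing $A_j$, define
$$W_j(\Pi)=\pi_j^b(A_j\mid H_j)\,\frac{F_{(\mathcal D_j\cap\Pi)\setminus A_j}}{F_{\mathcal D_j\cap\Pi}},$$
and set $W_j(\Pi)=1$ if $A_j\notin\Pi$. By (1), $\alpha_jf_{A_j}\le\pi_j^b\le\beta_jf_{A_j}$ for all latent values. Multiplying by the other mechanisms in $\mathcal D_j\cap\Pi$ and applying $\mathbb E_{\rm lat}$ gives
$$\alpha_j\le W_j(\Pi)\le\beta_j.\tag{5}$$

Both $F_\Pi$ and $F_{\Pi^\circ}$ factor over districts. Extending a prefix by one node changes only the factor of that node's district. By Proposition 1(b), a district contains at most one action, so there are three cases.

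- The new node is $A_j$. Then $\pi_j^b=F_{\mathcal D_j\cap\Pi}/F_{(\mathcal D_j\cap\Pi)\setminus A_j}$, so $W_j$ remains 1. No other weight changes.
- It is a state node whose district has no action. Its true and observed conditional laws agree, and no weight changes.
- It is a state node $N\in\mathcal D_j$. Only $W_j$ can change, and
$$\frac{P^m(N\mid\text{predecessors})}{P_{\rm obs}(N\mid\text{predecessors})}=\frac{W_j(\Pi)}{W_j(\Pi\setminus N)}.\tag{6}$$

Write $W_{j,t}=W_j(H_t)$ and let $\Delta$ be the set of delays. Multiplying over the coordinates of $S_{t+1}$ gives
$$\rho_t=\prod_{\ell\in\Delta,\ \ell\le t+1}\frac{W_{t+1-\ell,\,t+1}}{W_{t+1-\ell,\,t}}.\tag{7}$$

By Proposition 1(b), $\Delta\subseteq\{1,\dots,q-p+1\}$ and $|\Delta|\le\nu$. An empty product equals 1. Otherwise, let $\ell=\min\Delta$ and $j=t+1-\ell$. The district $\mathcal D_j$ has no node dated in $(j,t]$, so $W_{j,t}=1$ and this factor lies in $[\alpha_j,\beta_j]$. By (5), each of the at most $\nu-1$ other factors lies in $[\Lambda^{-2},\Lambda^2]$. This proves (c). If $p=q$, then $\Delta\subseteq\{1\}$, which proves (b). ∎

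### B.3. Proof of Lemma 1

Suppose the true value-to-go at $t+1$ is at least $\bar V_{t+1}$ at every history. Then the true action value at $(h,a)$ is at least $\mathbb E_{P^m_t(\cdot\mid h,a)}Y\ge\bar Q_t(x,a)$. Backward induction gives the first claim.

For the converse, the feasible set at $(t,x,a)$ is compact and convex. By separation, some function $g(s')$ has nonnegative mean under every feasible law and negative mean under the true conditional law. Take $r_t=\mathbb I[X_t^k=x,A_t=a]\,g(S_{t+1})$ and all other rewards zero. Then $\bar V^\pi\ge0>V^\pi$. ∎

## Appendix C: Proofs for Section 4

### C.1. Proof of Theorem 2

Sufficiency follows from Theorem 1(c) and Lemma 1. For necessity, fix $\Gamma<\Lambda^{2\nu-1}$ and choose $\lambda\in(1,\Lambda)$ with $\lambda^{2\nu-1}>\Gamma$. Choose $\eta>0$ so small that
$$\text{the odds of }\eta\lambda\text{ and of }\eta/\lambda\text{ are strictly within a factor }\Lambda\text{ of the odds of }\eta.\tag{8}$$

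*The graph.* Take one latent series without parents. The edges are
$$U_j\to A_j,\qquad U_j\to S^i_{j+i}\ \ (1\le i\le\nu),\qquad A_{t-q}\to S^\nu_{t+1},$$
together with $A_{t-p}\to A_t$ if $p\ge1$. Then $\mathcal D_j=\{A_j,S^1_{j+1},\dots,S^\nu_{j+\nu}\}$, and all other districts are singletons. The limiting reaches are:

- $p$ for the action;
- $i+p\le q+1$ for coordinates $i<\nu$;
- $\max\{\nu+p,q+1\}=q+1$ for coordinate $\nu$;
- zero for the remaining coordinates.

By (4), every positive faithful law on this graph has orders exactly $p$ and $q$.

*The mechanisms.* We first let the mechanisms ignore their observed parents. Let $U_j$ take the values $0,*,1,\dots,\nu$ with probabilities proportional to $1,\delta,\delta^2,\dots,\delta^2$. Set
$$P(A_j=1\mid U_j)=\begin{cases}\eta,&U_j=0,\\ \eta\lambda,&U_j=*,\\ \eta/\lambda,&U_j\in\{1,\dots,\nu\},\end{cases}\qquad S^i_{j+i}=\begin{cases}0,&U_j=0,\\ 2,&U_j=i,\\ 1,&\text{otherwise.}\end{cases}$$
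Nodes without a latent parent are uniform. The propensity of action 1 tends to $\eta$ as $\delta\to0$. By (8), Assumption 3 holds strictly for small $\delta$.

*The transition.* Let $t=\nu-1$. Take a history in which all actions are 1, and $S^i_{j+i}=1$ whenever $j\ge0$ and $j+i\le t$. Take a next state whose first $\nu$ coordinates equal 2. Its coordinate $i$ reports the event $U_{\nu-i}=i$. Different districts are independent, so $\rho_t$ is a product over $i$.

For $i=1$, no earlier coordinate reports on $U_{\nu-1}$. The event has true probability $\sim\delta^2$ and observed conditional probability $\sim\delta^2/\lambda$.

For $i\ge2$, the earlier coordinates show that $U_{\nu-i}\in\{*,i,\dots,\nu\}$. The true and observed conditional probabilities are respectively
$$\frac{\delta^2}{\delta+(\nu-i+1)\delta^2}\sim\delta,\qquad\frac{\delta^2/\lambda}{\lambda\delta+(\nu-i+1)\delta^2/\lambda}\sim\frac{\delta}{\lambda^2}.$$
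Hence $\rho_t\to\lambda^{2\nu-1}$. Fix a small $\delta$ for which $\rho_t>\Gamma$.

*Faithfulness.* Redraw every table independently and uniformly from an $\varepsilon$-neighborhood of its present value, now allowing dependence on all parents. By Lemma 4, the result is almost surely positive and faithful.

Since $D(A_j)=\{A_j\}$, each propensity is the average of the table of $A_j$ over the law of $U_j$. So Assumption 3 persists at all dates when $\varepsilon$ is small. The chosen transition had positive probability before the perturbation, so $\rho_t>\Gamma$ persists by continuity. Finally, $t\le k$, so $X_t^k=H_t$. Apply Lemma 1 to the policy that always takes action 1. ∎

### C.2. Proof of Theorem 3

*Inclusion.* The nodes $A_{t-q}$ and $S^i_{t+1}$ are adjacent in $G_{p,q}$. By saturation, they are dependent given any set of other observed nodes. Lemma 2 and (4) then give $m_\infty(S^i)=q+1$ for every $i$, in any compatible model.

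If $\mathcal D_j$ contains a state node dated after $j$, its last node is a state node. Lemma 3 then forces all its state nodes to have the same date. Every delay occurs in $\mathcal D_j$ for large $j$, so $|\Delta|\le1$. If $\Delta=\{\ell\}$, equation (7) gives $P^m\in\mathcal P^\ell$. If $\Delta$ is empty, then $P^m=P^{\rm obs}\in\mathcal P^1$.

*Attainment.* Fix $\bar P\in\mathcal P^\ell$. Add to $G_{p,q}$ latent nodes $U_j$ with parents $X^p_j$. Their children are $A_j$ and all coordinates of $S_{j+\ell}$. Call the new graph $G'$.

We use the two-point confounder familiar from the single-period model (Dorn et al. 2021). Let $U_j$ take values in the two-element action set, and put $\tau=\Lambda/(1+\Lambda)$. For each action $a$, let $\pi^b,\alpha,\beta$ denote the values at $(H_j,a)$, and set
$$P(U_j=a\mid X_j^p)=\tau\alpha,\qquad f_{A_j}(a\mid X_j^p,U_j)=\begin{cases}\pi^b/\alpha,&U_j=a,\\ \pi^b/\beta,&U_j\ne a.\end{cases}$$
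Substituting (1) shows that both are probability distributions over $a$, and that
$$1-\tau\alpha=(1-\tau)\beta,\qquad \tau=\frac{\beta-1}{\beta-\alpha}.$$
Consequently the propensity is $\pi^b$ and Assumption 3 holds. Given the action, the event $U_j=A_j$ has probability $\tau$ in the data and $\tau\alpha$ under a policy. No further information about $U_j$ arrives before $S_{j+\ell}$.

Put $t=j+\ell-1$ and $\rho=\bar P_t/P_t^{\rm obs}$. Draw $S_{t+1}$ from
$$P_t^{\rm obs}\,\frac{\beta-\rho}{\beta-1}\quad\text{if }U_j=A_j,\qquad P_t^{\rm obs}\,\frac{\rho-\alpha}{1-\alpha}\quad\text{otherwise}.$$
These are probability vectors, because $\alpha\le\rho\le\beta$ and $\rho$ has mean one under $P_t^{\rm obs}$. Mixing them with weights $(\tau,1-\tau)$ gives $P_t^{\rm obs}$. Mixing them with weights $(\tau\alpha,(1-\tau)\beta)$ gives
$$P_t^{\rm obs}\,\frac{\alpha(\beta-\rho)+\beta(\rho-\alpha)}{\beta-\alpha}=\bar P_t.$$
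Draw the states before date $\ell$ from their observed conditional laws. The model then has observed law $P_{\rm obs}$ and true kernel $\bar P$.

It remains to check Assumption 2. Since $\ell\le q-p+1$, each set $D(N)^+\setminus\{N\}$ in $G'$ is the parent set of $N$ in $G_{p,q}$. By (3), every positive observed law generated by $G'$ factorizes according to $G_{p,q}$. Apply this to a law faithful to $G'$, which exists by Lemma 4. It follows that every d-separation of $G_{p,q}$ holds in $G'$. By saturation, every conditional independence of $P_{\rm obs}$ is such a d-separation. ∎

### C.3. Proof of Corollary 1

By saturation, the propensities are not identically $1/2$. Choose $(h_j,a_j)$ with propensity below $1/2$. Extend it by any state and by an action with propensity at least $1/2$.

Both $1-\alpha$ and $\beta-1$ are proportional to $1-\pi^b$. So at this transition, the feasible set for $\mathcal P^2$ is a dilation of the one for $\mathcal P^1$, about $P^{\rm obs}_{j+1}$, by a factor greater than one. The latter set is compact and is not a single point, so it cannot contain this dilation. Thus $\mathcal P^2\not\subseteq\mathcal P^1$. Apply Theorem 3, and then Lemma 1 with the uniform policy. ∎

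### C.4. Proof of Proposition 2

If $p>q$, the two laws agree. Otherwise, by (7), their likelihood ratio is $\prod_{j<T}W_{j,T}$. By (6), $1/W_j$ is a martingale under the true law as the nodes are revealed one at a time. So $\mathbb E[1/W_{j,T}]=1$.

Since $|\log W_{j,T}|\le\log\Lambda$, Hoeffding's lemma gives
$$0=\log\mathbb E\,e^{-\log W_{j,T}}\le-\mathbb E\log W_{j,T}+\tfrac12\log^2\Lambda .$$
The relative entropy of the true law with respect to the nominal one is therefore at most $\tfrac T2\log^2\Lambda$. Pinsker's inequality completes the proof. ∎

## Appendix D: Proof of Theorem 4

For positive vectors, let
$$\operatorname{osc}(c,b)=\max_{u,v}\frac{c(u)b(v)}{c(v)b(u)}.$$
Its logarithm is the Hilbert metric $\mathcal H$. For a positive matrix $M$ with cross-ratios at most $\kappa$, Theorem 2.6 of Cohen and Fausti (2023) gives
$$\tanh\frac{\mathcal H(cM,bM)}4\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,\tanh\frac{\mathcal H(c,b)}4.$$
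Equivalently,
$$\operatorname{osc}(c,b)\le y^2\quad\Longrightarrow\quad\operatorname{osc}(cM,bM)\le\varphi(y)^2\le\kappa.\tag{9}$$

### D.1. The Constants

The map $\gamma\mapsto\varphi(\Lambda\gamma)$ is nondecreasing and sends $[1,\infty)$ into $[1,\sqrt\kappa]$. So $\gamma_k$ is nonincreasing. It converges to the unique positive root $\gamma_\infty$ of
$$\Lambda\gamma^2-\sqrt\kappa(\Lambda-1)\gamma-1=0.$$
This gives the formula for $\Gamma_\infty=\Lambda\gamma_\infty^2$. At $\gamma=1$ the polynomial equals $(\Lambda-1)(1-\sqrt\kappa)$, so $\gamma_\infty>1$ when $\kappa>1$.

Next, $\varphi(1)=1$ and
$$\frac{d\log\varphi}{d\log y}=\frac{\kappa-1}{\kappa+1+\sqrt\kappa\,(y+1/y)}\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$
with equality at $y=1$. Applying this to $\gamma_\infty=\varphi(\Lambda\gamma_\infty)$ gives $2\log\gamma_\infty\le(\sqrt\kappa-1)\log\Lambda$, with asymptotic equality as $\Lambda\downarrow1$.

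### D.2. Validity

Fix a history $h$ at date $t\ge k$, with window $x$. For $t-k\le j\le t$, define two filters:

- $c_j$ is the law of $U_j$ given $H_j$ under a policy;
- $b_j$ is the law of $U_j$ given $(S_{t-k},A_{t-k},\dots,S_j)$ in the data.

With $M_j(u,u')=P_j(s_{j+1},u'\mid s_j,u,a_j)$, Bayes' rule gives
$$c_{j+1}\propto c_jM_j,\qquad b_{j+1}\propto\big(b_j\cdot f_j(a_j\mid s_j,\cdot)\big)M_j .$$
By (1), the values of $f_j(a_j\mid s_j,\cdot)$ are within a factor $\Lambda^2$ of one another. By (9), the oscillation is at most $\gamma_1^2$ after one step, and inductively $\operatorname{osc}(c_t,b_t)\le\gamma_k^2$. If $t<k$, start both filters at date 0, where they agree. The same induction keeps the oscillation at most $\gamma_\infty^2\le\gamma_k^2$.

Both filters are probability vectors, so $\gamma_k^{-2}\le c_t/b_t\le\gamma_k^2$. The window propensity $\pi^{b,k}_t(a\mid x)$ is an average of full-history propensities with the same current state $s$. By (1), it is within a factor $\Lambda$ of every $f_t(a\mid s,u)$. Now
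$$P_t^m(s'\mid h,a)=\sum_uc_t(u)P_t(s'\mid s,u,a),$$
$$P_t^{{\rm obs},k}(s'\mid x,a)=\sum_ub_t(u)\frac{f_t(a\mid s,u)}{\pi_t^{b,k}(a\mid x)}P_t(s'\mid s,u,a).$$
Corresponding terms are within a factor $\Lambda\gamma_k^2$ of each other. Lemma 1 shows that $\Gamma_k$ is valid.

### D.3. Sharpness

Take binary states and actions, and $U_j\in\{0,-,+\}$. Fix $\lambda\in(1,\Lambda)$, then $\eta$ as in (8), and $\zeta\in(0,1)$. Limits below are as $\delta\to0$.

*The model.* Let $S_0,U_0,S_1$ be independent and uniform. Let $A_0=1$ with probability $\zeta$, independently of them. The law of $U_1$ is proportional to $(1,\delta,\delta)$ if $A_0=1$, and to $(1,\delta,\zeta\delta)$ otherwise.

For $j\ge1$, let $f_j(1\mid s,\cdot)=(\eta,\eta\lambda,\eta/\lambda)$. Given $U_j$, draw the next two variables independently:

- $U_{j+1}$ has law proportional to $(1,\delta,\kappa\delta)$ if $U_j=+$, and to $(1,\delta,\delta)$ otherwise;
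- $S_{j+1}=1$ with probability $e_j(U_j)$, specified below.

The cross-ratios are at most $\kappa$, so Assumption 4 holds. For $j\ge1$ and any history, $U_j\ne0$ has conditional probability at most $(1+\kappa)\delta$. The propensity therefore tends to $\eta$ uniformly, and Assumption 3 holds for small $\delta$.

*The filters.* Consider the policy that always takes action 1, the date $t=k+1$, and the window $(S_1,A_1,\dots,S_{k+1})$ consisting of ones. Since $S_0$ is irrelevant, the true conditional law given this window equals the one given the history. We choose $e_1,\dots,e_k$ so that, entrywise,
$$b_j\sim(1,\ \delta,\ B_j\delta),\qquad c_j\sim(1,\ \delta,\ R_jB_j\delta),$$
for positive constants $B_j,R_j$. This holds at $j=1$ with $B_1=\zeta(2-\zeta)$ and $R_1=1/B_1$.

Suppose it holds at some $j\le k$. Set $e_j(0)=\delta^2$, and let $e_j(\pm)\in(0,1)$ be constants. After $A_j=S_{j+1}=1$, the value $U_j=0$ has vanishing posterior probability in both regimes. The limiting odds of $+$ against $-$ are
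$$z=\frac{B_je_j(+)}{\lambda^2e_j(-)}\ \text{ in the data},\qquad y^2z\ \text{ under the policy},\qquad\text{where } y=\lambda\sqrt{R_j}.$$
Choose $e_j(+)/e_j(-)$ so that $z=1/(y\sqrt\kappa)$. Drawing $U_{j+1}$ then gives the required form, with
$$B_{j+1}=\frac{1+\kappa z}{1+z}=\frac{\sqrt\kappa}{\varphi(y)},\qquad R_{j+1}B_{j+1}=\frac{1+\kappa y^2z}{1+y^2z}=\sqrt\kappa\,\varphi(y).$$
Thus $\sqrt{R_{j+1}}=\varphi(\lambda\sqrt{R_j})$.

*The final transition.* For $j\ge k+1$, set $e_j=(\delta^2,\delta^2,1/2)$. Given the window and $A_{k+1}=1$, the event $S_{k+2}=1$ has true probability $\sim R_{k+1}B_{k+1}\delta/2$. Its observed probability is $\sim B_{k+1}\delta/(2\lambda)$. The ratio tends to $\lambda R_{k+1}$.

As $\zeta\downarrow0$ and $\lambda\uparrow\Lambda$, we have $R_1\to\infty$. Hence $\sqrt{R_2}\to\gamma_1$ and $\lambda R_{k+1}\to\Lambda\gamma_k^2$. Suitable choices of the parameters therefore make the ratio exceed any given $\Gamma<\Gamma_k$. By Lemma 1, no such $\Gamma$ is valid. ∎
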